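# Pairwise Correlations Can Convert Noise Entropy into Coding Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlations can remove the variability of a neural population along selected directions, a phenomenon known as lock-in. We ask how many stimuli this allows a large population of binary neurons to encode. Each stimulus divides the neurons equally among a fixed list of firing probabilities. All stimuli share one correlation matrix, whose off-diagonal entries approach a common value $c$. The error must vanish for *every* response distribution with these first two moments.

We find the capacity exactly when $c=0$, and when the firing probabilities are symmetric about $1/2$ and $c$ is below its largest possible value. In both cases it equals the largest entropy that the response can have. For firing probabilities $p>1/2$ and $q=1-p$, and $0\le c<q/p$, it is $H(\tfrac12+\sqrt{cpq})$ bits per neuron, however close $p$ is to $q$. Here $H$ is the binary entropy. For asymmetric firing probabilities and $c>0$ we give bounds that meet in the limit of weak tuning.

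The results rest on a realizability theorem. If neurons are noisy and conditionally independent given a latent state, a vanishing change in their correlation coefficients can compress a random mode to an exponentially small width, set by their noise entropy. All results are asymptotic in the population size.

## Author Summary

A neuron that fires with probability 0.6 for some stimuli and 0.4 for others says little about the world. Independent neurons of this kind carry at most about 0.03 bits each, and the rest of their entropy is noise. We prove that a finely arranged pattern of pairwise correlations, the same for all stimuli, can put nearly all of that entropy to use in a large population. With every correlation coefficient close to 0.1, the same neurons can carry 0.93 bits each. Each cell remains exactly as unreliable as before. The guarantee follows from rates and pairwise correlations alone, whatever the higher-order statistics may be.

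## Introduction

The entropy of a neural response is customarily divided into a part that reflects the stimulus and a part that reflects trial-to-trial variability. For weakly tuned neurons, the second part dominates. Since variability is shared among cells, the division can be different for a population, and a large literature asks when this sharing helps or hurts [1–4].

Da Silveira and Berry [5] argued that it can help enormously. In their models, modest positive correlations squeeze the response distribution onto a lower-dimensional set, which they called lock-in. They posed the question of capacity: how many stimuli can be encoded with very small error if the correlations do not depend on the stimulus? A packing argument for homogeneous pools of neurons led them to estimates of 0.14 to 0.28 bits per neuron.

Three issues stand between such estimates and an answer. First, a covariance matrix that is legitimate for Gaussian variables may be impossible for spikes, and a capacity theorem needs one matrix that is possible for exponentially many stimuli at once. Second, rates and correlations do not determine the response distribution, so a Gaussian or maximum entropy calculation does not guarantee a low error. Third, an upper bound is needed to tell whether other patterns of correlation could do better.

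Here we address all three. For symmetric firing probabilities, and for vanishing correlations, the capacity turns out to be the full entropy of the response. In these cases neither higher-order correlations nor a stimulus dependence of the correlations (about the same value $c$) can improve on a single, well-chosen correlation matrix.

## Results

We consider two linked questions. What is the capacity of a correlated population? And how tightly can binary neurons be locked in? The proofs are given in the Supplementary Methods.

A response is a word $x\in\{0,1\}^N$, and a stimulus prescribes a vector $\mu$ of firing probabilities. We write

$$\xi_i=\frac{x_i-\mu_i}{\sqrt{\mu_i(1-\mu_i)}}.$$

A distribution *has statistics* $(\mu,C)$ if $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=C$. If such a distribution exists, $(\mu,C)$ is *realizable*.

A *code* consists of rate vectors $\mu^1,\dots,\mu^\Omega$, a single matrix $C$ for which every $(\mu^s,C)$ is realizable, and a decoder. Its *guaranteed error* is the largest error probability over all stimuli $s$ and all distributions with statistics $(\mu^s,C)$. In particular, it bounds the error of the maximum entropy model.

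### The Capacity Can Reach the Full Entropy of the Response

Fix $D\ge2$ firing probabilities $0<p_1<\dots<p_D<1$. A rate vector is *admissible* if it takes each value $p_l$ on a pool of $N/D$ neurons. The pools depend on the stimulus.

The *capacity* $\mathcal C$ at correlation $c$ is the supremum of the rates $R$ for which there are codes with at least $2^{RN}$ admissible rate vectors such that, as $N\to\infty$ through multiples of $D$,

$$\max_{i\ne j}|C_{ij}-c|\to0\qquad\text{and}\qquad\text{guaranteed error}\to0 .$$

Let $d_l=\sqrt{p_l(1-p_l)}$, and let $\bar p$ and $\bar d$ be the averages of the $p_l$ and the $d_l$. A common fluctuation $z$ moves the firing probabilities to $p_l+d_lz$. Let $J$ be the interval of $z$ on which these all lie in $[0,1]$, and put

$$H_{\rm noise}(z)=\frac1D\sum_l H(p_l+d_lz),\qquad H_{\rm tot}(z)=H(\bar p+\bar dz).$$

The largest possible correlation between neurons with firing probabilities $p_1$ and $p_D$ is

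$$c_{\max}=\sqrt{\frac{p_1(1-p_D)}{p_D(1-p_1)}}.$$

For $0<c<c_{\max}$, there is a unique level $h_*>0$ such that

$$\{z\in J:H_{\rm noise}(z)\ge h_*\}=[z_-,z_+],\qquad z_-z_+=-c.\tag{1}$$

For $c=0$ we set $z_\pm=0$ and $h_*=H_{\rm noise}(0)$. Finally, define

$$\mathcal C^-=\min_{z\in\{z_-,z_+\}}\big[H_{\rm tot}(z)-2\big(H_{\rm noise}(z)-h_*\big)\big],\qquad
\mathcal C^+=H\Big(\tfrac12+\sqrt{(\bar p-\tfrac12)^2+c\,\bar d^{\,2}}\Big).$$

The subtracted term in $\mathcal C^-$ is zero unless $z$ is an endpoint of $J$.

**Theorem 1.** *For $0\le c<c_{\max}$, we have $\mathcal C^-\le\mathcal C\le\mathcal C^+$. The lower bound is obtained with all $C_{ij}>0$. The upper bound holds even if the correlations, each $c+o(1)$, depend on the stimulus and the response distributions are chosen as favorably as possible. Moreover:*

*(a) If $p_l+p_{D+1-l}=1$ for all $l$, then $\mathcal C=H(\frac12+\sqrt c\,\bar d)$.*

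*(b) If $c=0$, then $\mathcal C=H(\bar p)$.*

*(c) If $c<1$ is fixed and all $p_l$ tend to $r\in(0,1)$, then $\mathcal C\to H\big(\frac12+\sqrt{(r-\frac12)^2+c\,r(1-r)}\big)$.*

By comparison, independent neurons have capacity at most $H_{\rm tot}(0)-H_{\rm noise}(0)$, which tends to zero with the depth of tuning. The table gives values in bits per neuron for two pairs of firing probabilities used in [5].

| Firing probabilities | $c$ | Independent neurons, at most | $\mathcal C$ |
|---|---|---|---|
| 0.4 and 0.6 | 0 | 0.029 | 1 |
| 0.4 and 0.6 | 0.1 | 0.029 | 0.930 |
| 0.2 and 0.5 | 0.02 | 0.073 | 0.920 to 0.922 |

The gain comes from the vanishing departures of $C_{ij}$ from $c$. In case (a), if all correlations were *exactly* $c$, the capacity would be at most $H_{\rm tot}(\sqrt c)-H_{\rm noise}(\sqrt c)$. This is 0.032 bits in the second row. A slight heterogeneity restores the whole of the missing term $H_{\rm noise}(\sqrt c)$.

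### Lock-In Can Be Pushed to a Width Set by the Noise Entropy

The mechanism behind Theorem 1 applies far beyond uniform correlations. We say that $(\mu,C)$ has *private noise* $(h,\tau)$ if it is realized by a mixture of product distributions, each with firing probabilities in $[\tau,1-\tau]$ and entropy at least $(h+\tau)N$ bits. The mixture may describe common inputs, gain fluctuations, or latent variables of any dimension.

Let $a\in\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries, and put

$$w=a/|a|,\qquad \delta=2^{-hN}/|a|,\qquad \Pi=I-ww^T.$$

The *locked-in version* of $C$ is

$$C^a=\Pi(C+\Delta)\Pi+\delta^2ww^T,\tag{2}$$

where $\Delta$ is the diagonal matrix that gives $C^a$ a unit diagonal. The matrix $C^a$ does not depend on $\mu$. Under statistics $(\mu,C^a)$, the mode $a\cdot\xi$ has standard deviation $2^{-hN}$.

**Theorem 2.** *Fix $h,\tau>0$, and let $(\mu,C)$ have private noise $(h,\tau)$. With probability tending to one, uniformly in $(\mu,C)$, the matrix $C^a$ is well defined, the pair $(\mu,C^a)$ is realizable, and*

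$$\max_{i,j}|C^a_{ij}-C_{ij}|=O\big(\ln^2N/\sqrt N\big).\tag{3}$$

For uniform correlations this exponent is sharp. If $\mu$ is admissible and $C_{ij}=c<c_{\max}$ for all $i\neq j$, then the probability that $(\mu,C^a)$ is realizable tends to one for $0<h<h_*$, and to zero for $h>h_*$ (Supplementary Methods 7).

Theorem 2 explains the size of the gain. In the symmetric two-pool model of [5], the locked mode is a difference of two spike counts, which takes only $N+1$ values. A mode with heterogeneous weights takes exponentially many values. Each stimulus can be confined to its own thin band of these values, and the band still contains enough words to reproduce all rates and correlations exactly.

### High-Fidelity Coding Does Not Require Special Tuning Curves

In Theorem 1 we were free to choose the rate vectors. Much of the gain survives when they are given.

**Theorem 3.** *Fix $h,\tau,R>0$. For each $N$, let at most $2^{RN}$ rate vectors $\mu^s$ be given, any two of which differ by at least $\tau$ in some coordinate. Suppose that every $(\mu^s,C)$ has private noise $(h,\tau)$, with the same $C$. In each of the cases below there is a vector $a$, satisfying (3), such that a fraction $1-o(1)$ of the stimuli form a code with correlation matrix $C^a$ and the stated error.*

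*(a) If $R<h$ and the variance of each neuron is stimulus-independent, the guaranteed error is at most $N^22^{-2(h-R)N}$. The decoder reads a single weighted sum of the spikes.*

*(b) If $R<2h-1$, the guaranteed error is at most $N^22^{-(2h-1-R)N}$.*

*(c) If $\max_{i\ne j}|C_{ij}|\to0$, if $\sum_iH(\mu_i^s)\le h'N$ for all $s$, and if $R<2h-h'$, the guaranteed error tends to zero.*

For example, take independent neurons whose firing probabilities are bounded away from 0 and 1, and whose noise entropy is $h_0N$ for every stimulus. By (c), vanishing correlations make almost all of any separated list of $2^{RN}$ stimuli decodable, for any $R<h_0$. Stimuli on the list may differ in the rate of just one neuron. In the second row of the table, (a) gives exponentially small error at all rates below 0.897 bits per neuron.

### The Required Precision Need Not Grow with the Population Size

The matrix (2) is tuned with exponential precision. At a fixed rate and a fixed error, this can be avoided by dividing the population into modules.

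**Theorem 4.** *In the setting of Theorem 1, fix $0<R<\mathcal C^-$ and $\varepsilon>0$. There are an integer $n$ and a tolerance $\theta>0$ with the following property. For every multiple $N$ of $n$, there is a code with at least $2^{RN}$ admissible rate vectors and $\max_{i\neq j}|C_{ij}-c|\le\varepsilon$. Its error is at most $\varepsilon$ under every distribution whose moments $\mathbb Ex_i$ and $\mathbb Ex_ix_j$ are each within $\theta$ of their prescribed values.*

*If $c=0$, the code can also be chosen so that the maximum entropy model with the prescribed moments has error exponentially small in $N$.*

Such a code tolerates an additional flip of each neuron with probability $\theta/2$, however large the population.

## Discussion

We have shown that, in the cases (a) and (b) of Theorem 1, stimulus-independent pairwise correlations can make all but a vanishing fraction of the response entropy informative. Single-neuron statistics are unchanged and each correlation coefficient moves by a vanishing amount. Yet the population as a whole has almost no noise entropy left per neuron.

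### Relation with Earlier Work on Correlated Codes

The lock-in phenomenon, the capacity question and the idea that heterogeneity increases capacity come from [5]. The estimates there use fixed homogeneous pools and firing probabilities that range over all of $[0,1]$. We prescribe the firing probabilities, because neurons that may be deterministic carry one bit each without any correlation. The authors of [5] also note that true error bounds require least informative distributions, a notion developed by Globerson et al. [6]. Our guaranteed error covers those distributions.

The closest general result is the noise-cancellation theorem of Hu, Zylberberg and Shea-Brown [7]. They characterize when a positive semidefinite covariance lets a linear estimator perform as well as it would without noise. Positive semidefiniteness alone permits a width of zero along a generic direction. Theorem 2 shows how much of this cancellation is available to spikes, and Theorem 1 gives the resulting capacity.

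Tkačik et al. [8] optimized the couplings of small Ising populations numerically. Mahuas et al. expanded the information in small correlations [9] and identified benefits of strong correlations [10]. The present effect is not seen at second order in such an expansion. For $C=I$, the sum of the squared off-diagonal entries of $C^a$ stays bounded, while the gain in information is of order $N$. Albanna et al. [11] showed that pairwise statistics are compatible with *some* distribution of very low entropy. Here we need statistics that force reliable decoding for *all* compatible distributions.

On the mathematical side, Hansen [12] proved that a uniformly random correlation matrix is realizable by unbiased binary variables with high probability. He combines Gaussian weights on the cube, separating hyperplanes and Hölder's inequality, and our Lemma 3 concludes in the same way. Theorem 2 treats a different regime, with an exponentially small eigenvalue, biased neurons, and one matrix that serves exponentially many rate vectors. The second-moment estimate in Lemma 1 descends from work on random number partitioning [13]. Lemma 2 uses the Stein–Tikhomirov method. The use of a random linear form as a label is a form of random binning, and Theorem 4 uses Forney's idea of concatenation.

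### Quantitative Aspects and Limitations

Our theorems describe what pairwise statistics permit. They do not provide a circuit or a learning rule that produces the matrix $C^a$, and they say nothing quantitative about tens of neurons. The tolerance $\theta$ in Theorem 4 is independent of $N$, but we expect it to be very small for our construction. At rates close to $\mathcal C^-$, we prove only that the guaranteed error vanishes. For asymmetric firing probabilities with $c>0$, the exact capacity remains open, and the lower bound can be poor when firing is sparse and tuning is deep.

One consequence for experiments is direct. The capacities 0.930 and at most 0.032 found above belong to populations whose correlation coefficients agree to within $o(1)$. The histogram of pairwise correlations therefore cannot determine the capacity of a large population.

## Models and Methods

### Conventions

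Entropies are in bits, and we set $H=0$ outside $[0,1]$. We write $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|_F$ for the Euclidean, maximum-entry and Frobenius norms. The letter $K$ denotes positive constants that depend only on the fixed parameters and may change from line to line. Throughout, $N$ is large.

### Standard Tools

We use the inequalities of Fano and Hoeffding, and Carathéodory's theorem. We also use hypercontractivity in the following form [14, Chapter 10]. If $Q$ is a product distribution with firing probabilities in $[\tau/2,1-\tau/2]$, every polynomial $g$ of degree at most two satisfies

$$(\mathbb E_Q\,g^8)^{1/8}\le K(\mathbb E_Q\,g^2)^{1/2}.$$

### Adjustment of the Diagonal

Put $\rho=\ln N/\sqrt N$. With probability $1-o(1)$,

$$\tfrac12\le|a|\le2,\qquad |w|_\infty\le\rho.\tag{4}$$

Suppose that $|u|\le K$ and $|u|_\infty\le K\rho$, and let $W=I-uw^T$. For a diagonal matrix $\Delta$,

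$$(W^T\Delta W)_{ii}=\Delta_{ii}(1-2u_iw_i)+w_i^2\sum_k\Delta_{kk}u_k^2=\Delta_{ii}+O(\rho^2|\Delta|_\infty).\tag{5}$$

Hence the map $\Delta\mapsto\operatorname{diag}(W^T\Delta W)$ is invertible, and its inverse has norm at most 2 in $|\cdot|_\infty$. Taking $u=w$ shows that $C^a$ is well defined on the event (4).

## Supplementary Methods

### 1. Upper bounds and evaluation of the formulas

Let $k=\frac1N\sum_ix_i$, and let the stimulus $s$ be uniform. If the average error is $\varepsilon$, Fano's inequality gives

$$(1-\varepsilon)\log_2\Omega\le1+I(s;x).$$

The information is at most the entropy of $x$, which is at most $\log_2(N+1)+N\,\mathbb EH(k)$. The function

$$y\mapsto H(\tfrac12+\sqrt y)=1-\frac1{\ln2}\sum_{j\ge1}\frac{(4y)^j}{2j(2j-1)}$$

is concave on $[0,\frac14]$, and $\mathbb E(k-\frac12)^2=(\bar p-\frac12)^2+c\bar d^{\,2}+o(1)$. Jensen's inequality gives $\mathcal C\le\mathcal C^+$, in the stronger form stated in Theorem 1.

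We will also use the *common-input model*. Draw $Z\in J$ independently of the stimulus, with mean 0 and variance $c$. Given $Z$, let neurons fire independently, with probability $p_l+d_lZ$ in pool $l$. All correlations then equal $c$, and

$$I(s;x)\le I(s;x\mid Z)\le N\,\mathbb E\big[H_{\rm tot}(Z)-H_{\rm noise}(Z)\big].$$

The choices $Z=0$ and $Z=\pm\sqrt c$ give the comparisons that follow Theorem 1.

We now justify (1). The function $H_{\rm noise}$ is continuous and strictly concave on $J$. As the level decreases from $H_{\rm noise}(0)$ to $\min_JH_{\rm noise}$, its superlevel interval grows continuously from one with an endpoint at 0 to all of $J$. The product of the endpoints moves from 0 to $-c_{\max}$, strictly monotonically in between. So $h_*$ exists, is unique and is positive. Since $c<c_{\max}$, at least one of $z_\pm$ is interior to $J$.

Parts (a)–(c) of Theorem 1 follow from the two bounds. In (a), $H_{\rm noise}$ is even, so $z_\pm=\pm\sqrt c$ are interior and $\mathcal C^-=\mathcal C^+$. In (b), both bounds equal $H(\bar p)$.

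For (c), let $c>0$ and $d=\sqrt{r(1-r)}$. Then $c_{\max}\to1$, and both $H_{\rm noise}$ and $H_{\rm tot}$ converge uniformly to $H(r+dz)$. This function vanishes exactly at the ends of the limiting interval $J$. Take any limit point of $(z_-,z_+,h_*)$. Since $c<1$, one of $z_\pm$ is interior, so $h_*>0$, and then both are interior. Thus $r+dz_-$ and $r+dz_+$ are symmetric about $\frac12$. Together with $z_-z_+=-c$, this gives $r+dz_\pm=\frac12\pm\sqrt{(r-\frac12)^2+cd^2}$. Both bounds therefore have the stated limit.

### 2. A thin band is evenly populated

In Sections 2–4, fix $\mu\in[\tau,1-\tau]^N$ and a product distribution $P$ with firing probabilities in $[\tau,1-\tau]$ and entropy at least $(h+\tau)N$. Let

$$A=\{x:P(x)\le2^{-(h+\tau/2)N}\}.$$

Hoeffding's inequality gives $P(A^c)\le e^{-N/K}$. A product distribution $Q$ is *near* $P$ if their firing probabilities differ by at most $N^{-2/5}$. We write $\|f\|$ for the norm in $L^2(Q)$.

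Put $S=w\cdot\xi$, $Y=S/\delta$ and $T=|a|N^{1/3}$. Let $\gamma_\delta$ be the $\mathcal N(0,\delta^2)$ density, and let $\omega_j$ be the $j$th moment of $\mathcal N(0,1)$. Define

$$\mathcal I(f)=\frac1{2\pi}\int_{-T}^T\mathbb E_Q[fe^{itS}]\,dt .$$

**Lemma 1.** *With probability at least $1-e^{-N^{2/3}/K}$ over $a$, the following holds simultaneously for all $Q$ near $P$, all polynomials $f$ of degree at most 8, and $0\le j\le8$:*

$$\big|\mathbb E_Q[1_Af\,Y^j\gamma_\delta(S)]-\omega_j\mathcal I(f)\big|\le e^{-N^{2/3}/K}\|f\|.$$

The uniformity in $Q$ matters, since $Q$ will depend on $a$.

*Proof.* We may assume $\frac12\le|a|\le2$, which fails with probability at most $e^{-N/K}$. By Fourier inversion,

$$Y^j\gamma_\delta(S)=\frac1{2\pi}\int\psi_j(\delta t)e^{itS}dt,$$

where $\psi_j$ is bounded, integrable and Lipschitz, with $\psi_j(0)=\omega_j$.

On $|t|\le T$, replacing $\psi_j(\delta t)$ by $\omega_j$ costs at most $K\delta T^2\|f\|$. Dropping $1_A$ then costs at most $KT\,Q(A^c)^{1/2}\|f\|$. Both costs are exponentially small in $N$, because $Q/P\le e^{KN^{3/5}}$.

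The range $|t|>T$ contributes $\frac{|a|}{2\pi}\mathbb E_Q[1_AfR_j]$, where

$$R_j(x)=\int_{|t|>N^{1/3}}\psi_j(2^{-hN}t)\,e^{it\,a\cdot\xi}\,dt .$$

Let $F$ be a fixed function with $|F|\le1$, and let $x,x'$ be independent samples from $P$. Averaging over $a$ gives

$$\mathbb E_a\big|\mathbb E_P[1_AFR_j]\big|^2\le K\,\mathbb E_{x,x'}\,1_A(x)\iint_{|t|>N^{1/3}}|\psi_j(2^{-hN}t)|\,e^{-|t\xi-t'\xi'|^2/2N}\,dt\,dt'.\tag{6}$$

Call a pair of coordinates $(i,k)$ *useful* if $x_i=x'_i$ and $x_k\ne x'_k$. The corresponding $2\times2$ submatrix of $(\xi,\xi')$ has bounded entries and determinant at least $1/K$ in absolute value. So a useful pair contributes at least $(t^2+t'^2)/K$ to $|t\xi-t'\xi'|^2$. There are three cases.

- There are at least $N/K$ disjoint useful pairs. By Hoeffding's inequality this fails with probability at most $e^{-N/K}$. The double integral is at most $Ke^{-N^{2/3}/K}$.
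- There are fewer useful pairs, but at least one. The double integral is at most $KN$.
- There is no useful pair, so $x$ equals $x'$ or its complement. This occurs jointly with $x\in A$ with probability at most $2\cdot2^{-(h+\tau/2)N}$. Integrating over $t'$ first, and using $|\xi'|^2\ge N/K$, bounds the double integral by $K2^{hN}$.

Thus (6) is at most $e^{-N^{2/3}/K}$.

For $Q$ near $P$, we can write $Q/P=b_0\prod_i(1+b_ix_i)$, with $b_0\le e^{K_0N^{3/5}}$ and $|b_i|\le K_0N^{-2/5}$ for a constant $K_0$. Write $x_U=\prod_{i\in U}x_i$, and set

$$\Xi=\sum_{j\le8}\ \sum_{|U'|\le8}\ \sum_{U\subseteq\{1,\dots,N\}}(K_0N^{-2/5})^{|U|}\,\big|\mathbb E_P[1_Ax_Ux_{U'}R_j]\big| .$$

The total weight in this sum is at most $e^{KN^{3/5}}$. Since $\frac35<\frac23$, Markov's inequality gives $\Xi\le e^{-N^{2/3}/K}$ with the required probability.

The coefficients of $f$ in the monomials $x_{U'}$ are at most $KN^8\|f\|$, as one sees by first expanding $f$ in the orthonormal product basis of $L^2(Q)$. Hence $|\mathbb E_Q[1_AfR_j]|\le e^{KN^{3/5}}\,\Xi\,\|f\|$ for all $Q$ and $f$ at once. ∎

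### 3. The locked mode decouples from the other modes

Assume (4), and let $Q$ be near $P$ with $\mathbb E_QS=0$. Put $\zeta=\xi-\mathbb E_Q\xi$, so that $S=w\cdot\zeta$. The covariance $V$ of $\zeta$ is diagonal, with entries $V_i\in[1/K,K]$. Set

$$v=w^TVw,\qquad u=Vw/v.$$

Then $w\cdot u=1$, $|u|\le K$ and $|u|_\infty\le K\rho$.

Call a polynomial $g(\zeta)=g^0+b\cdot\zeta+\zeta^TG\zeta$ on $\mathbb R^N$ *flat* if $G$ is symmetric with zero diagonal, $Gu=0$ and $b\cdot u=0$. A flat polynomial is affine in each coordinate and satisfies $u\cdot\nabla g=0$. By orthogonality, $\|g\|^2$ is comparable to $(g^0)^2+|b|^2+\|G\|_F^2$, and $\sum_i\|\partial_ig\|^2\le K\|g\|^2$.

**Lemma 2.** *For every polynomial $f$ of degree at most 8, $|\mathcal I(f)|\le K\|f\|$. For flat $g$ and $g'$, uniformly,*

$$\mathcal I(gg')=(2\pi v)^{-1/2}\,\mathbb E_Q[gg']+o(1)\,\|g\|\,\|g'\|.$$

*Proof.* For $|t|\le T$ we have $|tw_i|=o(1)$. Therefore

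$$\tfrac12\le|\mathbb Ee^{itw_i\zeta_i}|\le e^{-t^2w_i^2/K},\qquad|\mathbb E\,\zeta_ie^{itw_i\zeta_i}|\le K|tw_i|.$$

Expand $f$ in the orthonormal product basis and apply Cauchy–Schwarz. Since $\sum_{|U|\le 8}\prod_{i\in U}(Ktw_i)^2\le K(1+t^2)^8$, we obtain

$$|\mathbb E_Q[fe^{itS}]|\le K(1+|t|)^8e^{-t^2/K}\|f\|.\tag{7}$$

This proves the first claim.

For a smooth function $\Psi$, Taylor expansion in the $i$th coordinate gives

$$\mathbb E[\zeta_i\Psi]=V_i\,\mathbb E[\partial_i\Psi]+O\big(\mathbb E\sup|\partial_i^2\Psi|\big),$$

where the supremum runs over the segment between the two values of $\zeta_i$. Apply this to $\Psi=gg'e^{itS}$, multiply by $w_i$, and sum over $i$. Since $u\cdot\nabla(gg')=0$, the function $\Phi(t)=\mathbb E_Q[gg'e^{itS}]$ satisfies $\Phi'(t)=-vt\,\Phi(t)+r(t)$, where

$$|r(t)|\le K\sum_i|w_i|\Big(\|\partial_ig\|\|\partial_ig'\|+|tw_i|\big(\|\partial_ig\|\|g'\|+\|g\|\|\partial_ig'\|\big)+t^2w_i^2\|g\|\|g'\|\Big).$$

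By Cauchy–Schwarz, this is at most $K\rho(1+t^2)\|g\|\|g'\|$. Solving the differential equation gives

$$\Phi(t)=\Phi(0)e^{-vt^2/2}+O\big(\rho(1+|t|)^3\|g\|\|g'\|\big).$$

Integrate this over $|t|\le\ln N$. On the remaining range use (7), with $\|gg'\|\le K\|g\|\|g'\|$ from hypercontractivity. ∎

### 4. From approximate to exact moments

**Lemma 3.** *Assume (4) and the conclusion of Lemma 1, and let $Q$ be as in Section 3. Let $M$ be a symmetric matrix with*

$$Mw=\delta^2w,\qquad M_{ii}=V_i,\qquad\|M-V+vuu^T\|_F\le N^{-1/4}.$$

*Then there is a distribution on $\{0,1\}^N$ under which $\xi$ has mean $\mathbb E_Q\xi$ and covariance exactly $M$.*

*Proof.* Define a linear functional on quadratic polynomials by $\Lambda(1)=1$, $\Lambda(\zeta)=0$ and $\Lambda(\zeta\zeta^T)=M$. By the separating hyperplane theorem, it suffices to show that $\Lambda(g)\ge0$ for every quadratic $g$ that is nonnegative on all words.

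*Decomposition.* On words, $\zeta_i^2-\kappa_i\zeta_i-V_i=0$ for some constant $\kappa_i$, and $\Lambda$ also annihilates this polynomial. We may therefore change the diagonal of the quadratic part $G$ of $g$ at will. By (5), we can arrange that $W^TGW$ has zero diagonal, where $W=I-uw^T$. Substituting $\zeta=W\zeta+\delta Yu$ and using $Wu=0$, we get

$$g=g_0+Yg_1+Y^2g_2,$$

where all $g_j$ are flat, $g_1$ is affine, and $g_2$ is constant.

Let $g^*=g_0+Y_*g_1+Y_*^2g_2$, where $\zeta$ is drawn from $Q$ and $Y_*$ is an independent standard Gaussian. Put $\sigma^2=\mathbb E(g^*)^2$. This is comparable to $\sum_j\|g_j\|^2$, because $1,Y_*,Y_*^2$ are linearly independent.

*A lower bound on $\mathbb Eg^*$.* Consider the nonnegative measure

$$\nu(f)=(2\pi v)^{1/2}\,\mathbb E_Q[1_Af\gamma_\delta(S)].$$

Lemmas 1 and 2 give, uniformly in $g$,

$$\nu(g)=\mathbb Eg^*+o(\sigma),\qquad\nu(g^2)=(1+o(1))\sigma^2,\qquad\nu(g^4)\le K\sigma^4 .$$

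For the last bound we used $g^4\le27\sum_jY^{4j}g_j^4$ and $\|g_j^4\|\le K\|g_j\|^4$. Since $g\ge0$ on words, Hölder's inequality gives $\nu(g^2)\le\nu(g)^{2/3}\nu(g^4)^{1/3}$. Hence $\mathbb Eg^*\ge\sigma/K$.

*Comparison with $\Lambda$.* Let $G_0$ be the quadratic part of $g_0$. Flatness gives

$$\Lambda(g_0)-\mathbb E_Qg_0=\operatorname{tr}\big[G_0(M-V+vuu^T)\big]=o(\sigma).$$

If $b$ is the gradient of $g_1$, then $\Lambda(Yg_1)=\delta^{-1}b\cdot Mw=\delta\,b\cdot w=o(\sigma)$. Finally, $\Lambda(Y^2)=1$. Thus $\Lambda(g)=\mathbb Eg^*+o(\sigma)\ge0$. ∎

### 5. Proof of Theorem 2

By Carathéodory's theorem, we may assume that the mixture has at most $N^2+1$ components. For a component $P$, let $m$ and $V$ be the mean and covariance of $\xi$, and define $v$ and $u$ from this $V$ as above.

Each $a\cdot m$ is Gaussian with bounded variance. A union bound shows that, with probability $1-o(1)$, we have (4), and every component satisfies both $|w\cdot m|\le\ln N$ and the conclusion of Lemma 1. We work on this event.

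The matrix $C$ is the average of $V+mm^T$ over components. Hence $|Cw|_\infty\le K\ln N$ and $w^TCw\le K\ln^2N$. It follows that $|\Pi C\Pi-C|_\infty\le K\rho\ln N$, and (5) gives (3).

Fix a component. Confinement to the band would give it a covariance close to $V-vuu^T$. This is nonlinear in $V$, so its average could depend on the stimulus. We remove that dependence with the identity

$$V-vuu^T+bb^T=\Pi V\Pi,\qquad b=\sqrt v\,(u-w).\tag{8}$$

Let $Q^\pm$ be the product distributions under which $\xi$ has mean $\Pi m\pm b$. These means are orthogonal to $w$, and they differ from $m$ by $O(\rho\ln N)$ in each coordinate. So $Q^\pm$ are near $P$. Let $V^\pm,v^\pm,u^\pm$ be the associated quantities. Then

$$|V^\pm-V|_\infty+\|v^\pm u^\pm u^{\pm T}-vuu^T\|_F\le K\rho\ln N.$$

By (5), we can choose diagonal matrices $\Delta^\pm$, with entries $O(\rho\ln N)$, such that

$$M^\pm=V-vuu^T+\Pi\Delta^\pm\Pi+\delta^2ww^T$$

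has the same diagonal as $V^\pm$. Also $M^\pm w=\delta^2w$, since $Vw=vu$.

Consider the matrix $M^\pm-V^\pm+v^\pm u^\pm u^{\pm T}$. Its diagonal entries are $v^\pm(u_i^\pm)^2$, with Euclidean norm $O(\rho)$. Its off-diagonal part has Frobenius norm $O(\rho\ln N)$, because $\|\Pi\Delta^\pm\Pi-\Delta^\pm\|_F\le3|\Delta^\pm|_\infty$. So Lemma 3 realizes the mean $\Pi m\pm b$ with the covariance $M^\pm$.

Mix these two distributions equally. By (8), the mixture satisfies

$$\mathbb E\xi=\Pi m,\qquad\mathbb E\xi\xi^T=\Pi(V+mm^T+\Delta')\Pi+\delta^2ww^T\tag{9}$$

for a diagonal $\Delta'$. Now average over the components with their original weights. We get $\mathbb E\xi=0$ and $\mathbb E\xi\xi^T=\Pi(C+\Delta'')\Pi+\delta^2ww^T$ for a diagonal $\Delta''$. Since the neurons are binary, $\mathbb E\xi=0$ forces $\mathbb E\xi_i^2=1$. Uniqueness in (5) gives $\Delta''=\Delta$, so $(\mu,C^a)$ is realized. ∎

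### 6. Separation of stimuli and proof of Theorem 3

For $\beta>0$, define the band $\mathcal B(\mu)=\{x:|a\cdot\xi|\le\beta\}$. Under any distribution with statistics $(\mu,C^a)$, Chebyshev's inequality gives

$$\Pr\big(x\notin\mathcal B(\mu)\big)\le2^{-2hN}/\beta^2.\tag{10}$$

**Lemma 4.** *Let $\mu,\mu'\in[\tau,1-\tau]^N$ with $|\mu-\mu'|_\infty\ge\tau$. For every word $x$, $\Pr_a(x\in\mathcal B(\mu))\le K\beta$. Moreover,*

$$\Pr\nolimits_a\big(x\in\mathcal B(\mu)\cap\mathcal B(\mu')\big)\le KN\beta^2,$$

*with at most two exceptions. Exceptions occur only if $\mu_i\ne\mu_i'$ for all $i$, and they are the word $x_i=1\{\mu_i'>\mu_i\}$ and its complement.*

*Proof.* The first bound holds because $a\cdot\xi$ is Gaussian with variance at least $1/K$.

Let $\xi'$ be the same word standardized by $\mu'$. Then $\xi_i/\xi_i'=e^{(2x_i-1)\ell_i}$, where $\ell_i=\frac12(\operatorname{logit}\mu_i'-\operatorname{logit}\mu_i)$. Choose $i$ with $|\ell_i|\ge\tau$. Unless $x$ is exceptional, there is a $k$ for which $(2x_k-1)\ell_k$ is zero or opposite in sign to $(2x_i-1)\ell_i$. The minor of $(\xi,\xi')$ on $\{i,k\}$ is then at least $1/K$ in absolute value. By the Cauchy–Binet formula, the covariance of $(a\cdot\xi,a\cdot\xi')$ has determinant at least $1/(KN^2)$. Its density is therefore at most $KN$. ∎

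*Proof of Theorem 3.* We assign a decoding set to each stimulus and show that it meets another such set with probability $o(1)$. By Theorem 2 and averaging, there is then an $a$ for which a fraction $1-o(1)$ of the stimuli are realizable and have disjoint decoding sets.

(a) Use the bands with $\beta=2^{-RN}/N$. Since the variances are stimulus-independent, $a\cdot\xi=y(x)-y_s$, where $y$ is one linear function of $x$. For $s\ne s'$, the difference $y_s-y_{s'}$ is Gaussian with variance at least $1/(KN)$. So the probability that some $y_{s'}$ lies within $2\beta$ of $y_s$ is at most $K2^{RN}\sqrt N\beta=o(1)$. The error bound is (10).

(b) Use the bands with $\beta=2^{-(1+R)N/2}/N$. By Lemma 4, the probability of an intersection is at most $K2^{RN}(2^NN\beta^2+\beta)$. This is $o(1)$, since $R<1$. The error bound is again (10).

(c) Fix $0<\kappa<2h-h'-R$. Let $P_s$ be the product distribution with rates $\mu^s$, and put

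$$\mathcal T_s=\{x:-\log_2P_s(x)\le(h'+\kappa)N\}.$$

This set has at most $2^{(h'+\kappa)N}$ words. The function $-\log_2P_s$ is affine in $x$, with bounded slopes. Under any distribution with statistics $(\mu^s,C^a)$, it has mean at most $h'N$ and variance $o(N^2)$. So $\mathcal T_s$ has probability $1-o(1)$.

Use the decoding sets $\mathcal T_s\cap\mathcal B(\mu^s)$, with $\beta=N2^{-hN}$. The probability of an intersection is at most $K2^{RN}(2^{(h'+\kappa)N}N\beta^2+\beta)$. This is $o(1)$, because concavity of entropy gives $h'>h$ and hence $R<h$. ∎

### 7. The lower bound in Theorem 1

We may assume $0<R<\mathcal C^-$. Fix a small $\varepsilon>0$, and put $h=h_*-\varepsilon$ and $\beta=N2^{-hN}$.

**The correlation matrix.** If $c>0$, choose $z'_-<0<z'_+$ interior to $J$, with $z'_-z'_+=-c$ and $H_{\rm noise}(z'_\pm)>h$. We can take $z'_\pm=z_\pm$, after a small shift if one of them is an endpoint of $J$. If $c=0$, take $z'_\pm=\pm N^{-1/8}$.

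Consider the common-input model in which $Z$ takes the values $z'_\pm$ and has mean zero. Its correlation matrix $C$ has off-diagonal entries $c_N=-z'_-z'_+$. For some $\tau>0$, every admissible $\mu$ has private noise $(h,\tau)$ with this $C$. We also take $\tau$ smaller than the gaps between the $p_l$. By (3), the off-diagonal entries of $C^a$ are positive and tend uniformly to $c$.

**Typical words.** Put $z(x)=(\frac1N\sum_ix_i-\bar p)/\bar d$. For an admissible $\mu$, let $z_l$ be the average of $\xi_i$ over pool $l$. Then $z=\sum_ld_lz_l/\sum_ld_l$. Define

$$\mathcal T(\mu)=\{x:\ |z_l-z|\le N^{-1/8}\text{ for all }l\}.$$

Under any distribution with statistics $(\mu,C^a)$, we have $\mathbb Ez_lz_{l'}=c_N+O(\ln^2N/\sqrt N)$. With (10), this gives

$$\mathbb Ez=0,\qquad\mathbb Ez^2=c+o(1),\qquad\Pr\big(\mathcal T(\mu)\cap\mathcal B(\mu)\big)=1-o(1).\tag{11}$$

On $\mathcal T(\mu)$, $z$ lies within $N^{-1/8}$ of $J$. By the usual binomial estimates, at most $2^{NH_{\rm noise}(z)+o(N)}$ words of $\mathcal T(\mu)$ have a given value of $z$. The total number of words with that value is $2^{NH_{\rm tot}(z)+o(N)}$. By permutation symmetry, a fixed word $x$ and a uniformly random admissible $\mu'$ satisfy

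$$\Pr\big(x\in\mathcal T(\mu')\big)\le2^{N[H_{\rm noise}(z)-H_{\rm tot}(z)]+o(N)}.\tag{12}$$

**Lock-in fixes the distribution of the common mode.** By Lemma 4, the expected number of words in $\mathcal T(\mu)\cap\mathcal B(\mu)$ with $H_{\rm noise}(z)\le h-\varepsilon$ is at most $2^{-\varepsilon N+o(N)}$. So, with probability $1-o(1)$ over $a$,

$$H_{\rm noise}(z)>h-\varepsilon\quad\text{on }\mathcal T(\mu)\cap\mathcal B(\mu).\tag{13}$$

Suppose $c>0$. By (1) and (13), $z$ lies within $\kappa$ of $[z_-,z_+]$ on this set, where $\kappa=\kappa(\varepsilon)\in(0,1)$ tends to zero with $\varepsilon$. Consider the bounded function

$$\varphi(z)=(z_+-z)(z-z_-).$$

By (11), its mean is $o(1)$. On $\mathcal T(\mu)\cap\mathcal B(\mu)$ it is at least $-K_1\kappa$. On the part of this set where $z$ is farther than $\sqrt\kappa$ from both $z_\pm$, it is at least $\sqrt\kappa/K_1$. Here $K_1$ does not depend on $\varepsilon$. Therefore the decoding set

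$$\mathcal D(\mu)=\big\{x\in\mathcal T(\mu)\cap\mathcal B(\mu):\ \operatorname{dist}(z,\{z_-,z_+\})\le\sqrt\kappa\big\}$$

has probability at least $1-K_1^2\sqrt\kappa-o(1)$ under *every* distribution with statistics $(\mu,C^a)$. For $c=0$, the same conclusion holds with $\kappa=\varepsilon$, directly from (11).

**Packing.** Draw $\Omega=2\lceil2^{RN}\rceil$ admissible rate vectors uniformly, independently of each other and of $a$. There are $D^{N-o(N)}$ admissible vectors and $R<1$. So a given draw is repeated with probability $o(1)$.

An exceptional word of Lemma 4 is identically 1 on one of the two extreme pools of $\mu$, and identically 0 on the other. Its values $z_1$ and $z_D$ have opposite signs and are bounded away from zero, so it is not in $\mathcal T(\mu)$.

By Lemma 4 and (12), the probability that $\mathcal D(\mu^1)$ meets the decoding set of a different drawn vector is therefore at most

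$$\Omega\cdot KN\beta^2\cdot\max_z\,2^{N[2H_{\rm noise}(z)-H_{\rm tot}(z)]+o(N)},$$

where $z$ ranges within $\sqrt\kappa$ of $z_\pm$. As $\varepsilon\to0$, the exponent per neuron tends to $R-\mathcal C^-<0$. So this probability is $o(1)$ for all small $\varepsilon$.

Call a drawn stimulus *good* if it is not repeated, satisfies the conclusion of Theorem 2 and (13), and has a decoding set disjoint from all the others. Each stimulus is good with probability $1-o(1)$, so in some outcome at least half are good. These form a code with at least $2^{RN}$ stimuli and guaranteed error at most $K_1^2\sqrt\kappa+o(1)$. Letting $\varepsilon$ tend to zero slowly with $N$ proves $\mathcal C\ge\mathcal C^-$. ∎

**Sharpness of the width.** Let $C_{ij}=c$ for $i\ne j$. For $h<h_*$, realizability follows from Theorem 2 and the model above, with $Z=0$ if $c=0$.

Now let $h>h_*$, and choose $\varepsilon<h-h_*$. The proofs of (3), (11) and (13) did not use the entropy hypothesis. So if $(\mu,C^a)$ is realizable, $z$ has mean 0 and variance $c+o(1)$, and it concentrates near the closed set $\{z\in J:H_{\rm noise}(z)\ge h-\varepsilon\}$.

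For $c>0$, this set lies in $[z_-,z_+]$ and omits an endpoint. But a law on $[z_-,z_+]$ with mean 0 and variance $c$ has $\mathbb E\varphi=0$, so it charges both endpoints. For $c=0$, the set omits 0. In both cases we reach a contradiction for large $N$. ∎

### 8. Proof of Theorem 4

Choose $R<R'<\mathcal C^-$, and $0<\eta\le\varepsilon$ with $(1-2\eta)R'>R$. For a large $n$, take the code of Section 7 on $n$ neurons, with $\Omega_n\ge2^{R'n}$ stimuli and guaranteed error strictly below $\eta^2$. The distributions on $\{0,1\}^n$ form a compact set. Hence there is a $\theta>0$ such that the error stays below $\eta^2$ when the moments are changed by at most $\theta$.

Divide the population into $L=N/n$ modules. A stimulus assigns one of the $\Omega_n$ rate vectors to each module. To realize its statistics, draw a single $Z\in\{z'_-,z'_+\}$. Given $Z$, draw the modules independently from the corresponding distributions (9).

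Within a module the correlation matrix is $C^a$. The conditional mean of $\xi$ in each module is $Z\,\Pi\mathbf 1$, whose entries are $Z+O(\ln^2n/\sqrt n)$. So the correlations across modules are stimulus-independent too. For large $n$, all correlations are within $\varepsilon$ of $c$.

Select stimuli greedily so that any two differ in more than $2\eta L$ modules. This yields at least $\Omega_n^{(1-2\eta)L}2^{-L}$ stimuli, which exceeds $2^{RN}$ for large $n$. Decode each module, and output the nearest selected stimulus. An error requires more than $\eta L$ wrong modules. The expected number of wrong modules is below $\eta^2L$, whatever the dependence among them. Markov's inequality bounds the error by $\eta$.

If $c=0$, we may use $Z=0$ throughout, since the choice $z'_\pm=\pm N^{-1/8}$ served only to make the correlations positive. The correlation matrix is then block diagonal. By subadditivity of entropy, the modules are independent in the maximum entropy model. Hoeffding's inequality bounds its error by $e^{-2(\eta-\eta^2)^2N/n}$. ∎

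## References

1. Zohary E, Shadlen MN, Newsome WT (1994) Correlated neuronal discharge rate and its implications for psychophysical performance. *Nature* 370: 140–143.
2. Abbott LF, Dayan P (1999) The effect of correlated variability on the accuracy of a population code. *Neural Comput* 11: 91–101.
3. Moreno-Bote R, Beck J, Kanitscheider I, Pitkow X, Latham P, Pouget A (2014) Information-limiting correlations. *Nat Neurosci* 17: 1410–1417.
4. da Silveira RA, Rieke F (2021) The geometry of information coding in correlated neural populations. arXiv:2102.00772.
5. da Silveira RA, Berry MJ (2013) High-fidelity coding with correlated neurons. arXiv:1307.3591.
6. Globerson A, Stark E, Vaadia E, Tishby N (2009) The minimum information principle and its application to neural code analysis. *Proc Natl Acad Sci USA* 106: 3490–3495.
7. Hu Y, Zylberberg J, Shea-Brown E (2013) The sign rule and beyond: boundary effects, flexibility, and noise correlations in neural population codes. arXiv:1307.3235.
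8. Tkačik G, Prentice JS, Balasubramanian V, Schneidman E (2010) Optimal population coding by noisy spiking neurons. *Proc Natl Acad Sci USA* 107: 14419–14424.
9. Mahuas G, Marre O, Mora T, Ferrari U (2022) A small-correlation expansion to quantify information in noisy sensory systems. arXiv:2211.13712.
10. Mahuas G, Buffet T, Marre O, Ferrari U, Mora T (2024) Strong, but not weak, noise correlations are beneficial for population coding. arXiv:2406.18439.
11. Albanna BF, Hillar C, Sohl-Dickstein J, DeWeese MR (2017) Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. *Entropy* 19; arXiv:1209.3744.
12. Hansen PR (2026) The cut polytope inside the elliptope: the geometry of Kendall and Pearson correlation matrices. arXiv:2612.47577.
13. Borgs C, Chayes J, Pittel B (2001) Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct Algorithms* 19: 247–288.
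14. O'Donnell R (2014) *Analysis of Boolean Functions*. Cambridge University Press.
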